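# ON THE DIFFERENCE BETWEEN WEIGHTED $L_p$ FUNCTIONALS OF THE UNIFORM EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

For $1\le p<\infty$, we compare the weighted $L_p$ functionals over $[1/n,1-1/n]$ of the empirical and quantile processes of the same uniform sample. The exact order of their difference is found for every locally finite weight measure other than a multiple of Lebesgue measure. The difference is $O_P(n^{-1/2})$ if and only if the weight has a density $w$ with $\int w^2(s)(s(1-s))^p\,ds<\infty$, and the limit is then a stochastic integral. For all other weights with compact support in $(0,1)$, the self-normalized difference is asymptotically normal. For regularly varying weights the critical exponent is $(p+1)/2$.

*Key words and phrases.* Bahadur–Kiefer process, Vervaat process, weighted $L_p$ functionals, stochastic integrals, Poisson integrals.

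## 1. Introduction.

Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of independent uniform-$(0,1)$ random variables $U_1,\dots,U_n$, and let $E_n$ be their empirical distribution function. The uniform empirical and quantile processes are

$$e_n(s)=n^{1/2}(E_n(s)-s),\qquad u_n(s)=n^{1/2}(s-U_{\lceil ns\rceil,n}),\qquad 0<s\le1.$$

They converge jointly to the same Brownian bridge $B$.

Csörgő and Horváth (1988) obtained limit laws for $\int|e_n|^p/q$ and $\int|u_n|^p/q$. For $q(s)=s^\nu$ the two functionals have the same limit when $\nu\le p/2+1$, and are described by two different Poisson integrals when $\nu>p/2+1$. Later work, such as Csörgő, Horváth and Shao (1993) and del Barrio, Giné and Utzet (2005), also treats such functionals one at a time.

We ask how far apart the two functionals are when they are computed from the same sample. Fix $1\le p<\infty$. A *weight* is a nonnegative measure $\mu$ on $(0,1)$ that is finite on compact sets, for example $\mu(ds)=ds/q(s)$. We study

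$$\Delta_n=\Delta_n(\mu)=\int_{I_n}\big(|e_n(s)|^p-|u_n(s)|^p\big)\,\mu(ds),\qquad I_n=[1/n,1-1/n].\tag{1.1}$$

The closest earlier results concern the remainder $e_n-u_n$ of Bahadur (1966). Kiefer (1967) showed that at a fixed point it has order $n^{-1/4}$ and a mixed normal limit. Csörgő and Shi (2005) found the same order for its $L_p$ norm, $p\ge2$. For bounded densities this gives $\Delta_n=O_P(n^{-1/4})$. On the other hand, Vervaat (1972) proved that

$$2n^{1/2}\int_0^t(e_n(s)-u_n(s))\,ds\to_{\mathscr D}B^2(t),$$

so integration produces cancellation. Csáki, Csörgő, Földes, Shi and Zitikis (2002) studied the error in this relation. Vervaat's theorem concerns a linear functional, and integration by parts extends it to test functions of bounded variation. A dependence of the rate on smoothness is also known for the remainders of robust estimators; see Jurečková and Sen (1996) and Arcones (1996).

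We show that the cancellation in (1.1) needs no smoothness of the weight. It is governed by a single quadratic expression in $\mu$, through two inequalities whose constants depend only on $p$. These yield a necessary and sufficient condition for the rate $n^{-1/2}$, and the exact rate whenever that condition fails. We identify the limit law under the condition, for all compactly supported weights, and for the regularly varying weights of Csörgő and Horváth (1988). For the remaining weights we determine only the order.

The method rests on the fact that an order statistic is a stopping time. The integrand of (1.1) is therefore, up to a rounding term, the increment of a semimartingale between a fixed time and a stopping time.

Section 2 contains the results, Section 3 the lemmas and Section 4 the proofs.

## 2. Results.

Throughout, $Z$ is a standard normal random variable independent of $B$. Put

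$$J_{k,n}=\{s:\ k^2\le n\min(s,1-s)<(k+1)^2\},\qquad \sigma_n^2=n^{-p}\sum_{k\ge1}k^{2p-1}\mu(J_{k,n})^2.\tag{2.1}$$

**THEOREM 2.1.** *There is a constant $C$, depending only on $p$, such that for every weight $\mu$ and every $n\ge2$,*

$$(E\Delta_n^4)^{1/4}\le C\sigma_n\tag{2.2}$$

*and*

$$\sigma_n\le C\Big\{(\operatorname{Var}\Delta_n)^{1/2}+n^{-1/2}\int_{I_n}(s(1-s))^{p/2}\mu(ds)\Big\}.\tag{2.3}$$

Since $C$ does not depend on $\mu$, the theorem also covers integration over any subinterval of $I_n$. Some additional term is needed in (2.3), because $\int_0^1|e_n|^p\,ds=\int_0^1|u_n|^p\,ds$ for every $n$; see (3.6).

The dividing condition is

$$\mu(ds)=w(s)\,ds\quad\text{with}\quad\int_0^1w^2(s)(s(1-s))^p\,ds<\infty.\tag{2.4}$$

**COROLLARY 2.1.** *If (2.4) fails, then $n^{1/2}\sigma_n\to\infty$, and $\sigma_n$ is the exact order of $\Delta_n$. That is, $\Delta_n=O_P(\sigma_n)$ and, for some $c=c(p)>0$,*

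$$\liminf_{n\to\infty}\ \inf_{b\in\mathbb R}P\{|\Delta_n-b|\ge c\sigma_n\}\ge c.$$

Let $G(a)=p\,a|a|^p/(p+1)$. By Itô's formula, $G(B)$ is a semimartingale with

$$dG(B)=p|B|^p\,dB+\tfrac12p^2|B|^{p-1}\operatorname{sgn}(B)\,ds.$$

**THEOREM 2.2.** *For any weight $\mu$, the following are equivalent.*

(i) *Condition (2.4) holds.*

(ii) *$n^{1/2}\Delta_n$ converges in distribution.*

(iii) *For some constants $b_n$, a subsequence of $n^{1/2}\Delta_n-b_n$ is bounded in probability.*

*In this case*

$$(e_n,\ n^{1/2}\Delta_n)\to_{\mathscr D}\Big(B,\ \int_0^1w(s)\,dG(B(s))\Big),\tag{2.5}$$

*where the integral is the $L_4$ limit of the integrals over $[\varepsilon,1-\varepsilon]$. It is degenerate if and only if $w$ is constant almost everywhere.*

**REMARK 2.1.** Every bounded measurable $w\ge0$ satisfies (2.4). So does the Anderson–Darling weight, $p=2$ and $w(s)=1/(s(1-s))$. In that case integration by parts gives

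$$n^{1/2}\Delta_n\to_{\mathscr D}\frac23\int_0^1\frac{(1-2s)B^3(s)}{s^2(1-s)^2}\,ds.$$

The limit in (2.5) is a function of $B$. When (2.4) fails in the interior of $(0,1)$, new randomness appears.

**THEOREM 2.3.** *Let $\mu$ be a weight with compact support in $(0,1)$ that has no square integrable density. Put $F(s)=\mu((0,s])$ and*

$$\hat\sigma_n^2=p^2\int_0^1|e_n(s)|^{2p-2}\big(F(E_n(s))-F(s)\big)^2\,ds.$$

*Then $\hat\sigma_n/\sigma_n$ is bounded away from zero and infinity in probability as $n\to\infty$, and*

$$(e_n,\ \Delta_n/\hat\sigma_n)\to_{\mathscr D}(B,Z).\tag{2.6}$$

**REMARK 2.2.** Suppose that $\mu\ne0$ has compact support in $(0,1)$, and that $\mu([t-\varepsilon,t+\varepsilon])\asymp\varepsilon^d$ uniformly for $t$ in the support and $0<\varepsilon<1$, where $0\le d<1$. Then (2.1) and Corollary 2.1 show that $\Delta_n$ has exact order $n^{-(1+d)/4}$. Thus every power between Kiefer's $n^{-1/4}$ and Vervaat's $n^{-1/2}$ occurs.

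We turn to the weights of Csörgő and Horváth (1988),

$$\mu(ds)=\frac{ds}{s^\nu L(s)},\qquad0<s\le\tfrac12,\tag{2.7}$$

with no mass on $(1/2,1)$. Here $L$ is measurable, slowly varying at zero and bounded away from zero on each $[\delta,1/2]$. Theorem 2.2 applies if $\nu<(p+1)/2$. It also applies if $\nu=(p+1)/2$ and

$$d_n^2=\int_{1/n}^{1/2}\frac{ds}{sL^2(s)}$$

stays bounded. The next theorem covers all other cases. Let $\Pi$ be a Poisson process of unit rate with arrival times $S_1<S_2<\cdots$.

**THEOREM 2.4.** *Let $\mu$ be as in (2.7).*

(a) *If $\nu=(p+1)/2$ and $d_n\to\infty$, then $n^{1/2}\Delta_n/d_n\to_{\mathscr D}v_pZ$, where*

$$v_p^2=p^2E\Big(e^{Z^2/2}\int_{|Z|}^\infty t^{p+1}e^{-t^2/2}\,dt\Big)^2.$$

(b) *If $\nu>(p+1)/2$, then*

$$n^{p/2+1-\nu}L(1/n)\Delta_n\to_{\mathscr D}\lim_{T\to\infty}\int_1^T\big(|\Pi(t)-t|^p-|S_{\lceil t\rceil}-t|^p\big)t^{-\nu}\,dt,\tag{2.8}$$

*where the limit on the right exists in $L_4$.*

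For example, $v_2^2=44$.

**REMARK 2.3.** For $(p+1)/2<\nu<p/2+1$, each functional converges to a Brownian integral, while their difference is governed by the extreme order statistics. For $\nu=p/2+1$ and $L=1$, each functional has normal fluctuations of size $(\log n)^{1/2}$, while their difference converges without centering or norming.

## 3. Tools and background.

We write $\|X\|_\rho=(E|X|^\rho)^{1/\rho}$. In this section and in the proof of Theorem 2.1, the constants $C$ and $c$ depend only on $p$ and on fixed parameters such as $\rho$. We use without comment the inequalities of Doob, Rosenthal, Burkholder–Davis–Gundy and Berry–Esseen. For regular variation we refer to Bingham, Goldie and Teugels (1987).

The following special case of the approximation of Csörgő, Csörgő, Horváth and Mason (1986) is needed only for Theorem 2.4(a).

**THEOREM 3.1.** *On a suitable probability space there are Brownian bridges $B_n$ such that*

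$$\sup_{1/n\le s\le1/2}(ns)^{1/6}s^{-1/2}|e_n(s)-B_n(s)|=O_P(1).$$

Put $f(a)=|a|^p$, $f'(a)=p|a|^{p-1}\operatorname{sgn}a$ and $\nabla f(a)=f(a+1)-f(a)$. We stretch the unit interval to $[0,n]$ and define

$$N(x)=nE_n(x/n),\qquad A(x)=N(x)-x,$$

$$\tau_z=nU_{r,n},\qquad Q(z)=z-\tau_z,\qquad D(z)=f(A(z))-f(Q(z)),$$

where $r=\lceil z\rceil$. If $m$ is the image under $s\mapsto ns$ of the restriction of $\mu$ to $I_n$, then

$$n^{p/2}\Delta_n=\int D\,dm.\tag{3.1}$$

Replacing each $U_i$ by $1-U_i$ exchanges $z$ with $n-z$, and changes the convention $r=\lceil z\rceil$ into $r=\lfloor z\rfloor+1$. In order to use this reflection, we allow either convention in this section, except in Lemma 3.2, and in the proof of Theorem 2.1. In both cases

$$\theta_z=r-z\in[0,1],\qquad A(\tau_z)=Q(z)+\theta_z.$$

For a finite signed measure $m$ on $[1,n/2]$, set

$$m_k=|m|\big([k^2,(k+1)^2)\big),\qquad[m]^2=\sum_{k\ge1}k^{2p-1}m_k^2.$$

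Let $(\mathscr F_x)$ be the filtration of $N$. It is classical [see Shorack and Wellner (1986)] that

$$M(x)=N(x)-\int_0^x\lambda(y)\,dy,\qquad\lambda(y)=\frac{n-N(y-)}{n-y}=1-\frac{A(y-)}{n-y},\tag{3.2}$$

is a martingale. Since $\tau_z$ is a stopping time, the kernel

$$K(x,z)=I(x\le z)-I(x\le\tau_z)$$

is predictable in $x$. It vanishes unless $x$ lies between $z$ and $\tau_z$. It has the sign of $Q(z)$, and $\int K(x,z)\,dx=Q(z)$.

**LEMMA 3.1.** *For $1\le z\le n-1$ let*

$$\Xi_z=1+\sup_{0\le x\le n}\frac{|A(x)-A(z)|}{(1+|x-z|)^{2/3}},\qquad Y_z=|A(z)|+\Xi_z^3,\qquad\omega_z=5\,\Xi_zY_z^{2/3}.$$

*Then, for every $\rho\ge1$,*

$$\|\Xi_z\|_\rho\le C,\qquad\|Y_z\|_\rho\le Cz^{1/2},\qquad|Q(z)|\le7Y_z,\qquad\omega_z\le5Y_z.\tag{3.3}$$

*Moreover, for $x$ in the closed interval between $z$ and $\tau_z$,*

$$1+|A(x\pm)-A(z)|\le\omega_z,\qquad|Q(z)-A(z)|\le\omega_z.\tag{3.4}$$

**PROOF.** For $1\le\ell\le n/2$, Doob's inequality for the martingale $A(x)/(n-x)$ and Rosenthal's inequality give $\|\sup_{x\le\ell}|A(x)|\|_\rho\le C\ell^{1/2}$. The increments of $A$ are stationary, so

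$$\Big\|\sup_{|x-z|\le\ell}|A(x)-A(z)|\Big\|_\rho\le C\ell^{1/2},\qquad\ell\ge1.$$

Summation over $\ell=2^j$ bounds $\|\Xi_z\|_\rho$, and the bound for $\|Y_z\|_\rho$ follows.

Since $A(\tau_z)=Q+\theta_z$, Young's inequality gives

$$1+|Q|\le|A(z)|+2+\Xi_z(1+|Q|)^{2/3}\le|A(z)|+2+\tfrac13\Xi_z^3+\tfrac23(1+|Q|).$$

Hence $1+|Q|\le7Y_z$. The left sides in (3.4) are at most $1+\Xi_z(7Y_z)^{2/3}\le\omega_z$. Finally, $\omega_z\le5Y_z$ because $\Xi_z\le Y_z^{1/3}$. □

The next lemma is a nonlinear form of Vervaat's argument.

**LEMMA 3.2.** *For $1\le z\le n-1$,*

$$E\Big|\int_0^zD(y)\,dy-G(A(z))\Big|\le Cz^{(p+1)/2-1/6}.\tag{3.5}$$

**PROOF.** Let $f_1$ be the primitive of $f$ with $f_1(0)=0$. Between jumps, $f_1(A(x))$ has derivative $-f(A(x))$. Its $i$th jump equals $\int_{i-1}^if(Q(y))\,dy$. Thus

$$f_1(A(z))=\int_0^{N(z)}f(Q(y))\,dy-\int_0^zf(A(x))\,dx.$$

Since $G(a)=af(a)-f_1(a)$, we get for $0\le z\le n$

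$$\int_0^zD(y)\,dy=G(A(z))+\int_z^{N(z)}\big(f(Q(y))-f(A(z))\big)\,dy.\tag{3.6}$$

If $y$ is strictly between $z$ and $N(z)$, then $\tau_y$ lies between $z$ and $\tau_z$. Hence $|Q(y)-A(z)|\le\omega_z$ by (3.4). The last integral is therefore at most $CY_z^p\omega_z$ in absolute value, and (3.3) gives (3.5). □

**LEMMA 3.3.** *Fix $\gamma<1$ and let $1\le z\le\min(\gamma n,n-1)$. Then*

$$D(z)=\int_0^nK(x,z)\nabla f(A(x-))\,dM(x)+c_zf'(A(z))+R(z),\tag{3.7}$$

*where $c_z=\theta_z+(p-1)/2$ and*

$$\|R(z)\|_4\le Cz^{(p-1)/2}\big(z^{-1/12}+z/n\big).\tag{3.8}$$

**PROOF.** Omit the index $z$ and write $a=A(z)$. We have

$$D=\int K\,df(A)+f(Q+\theta)-f(Q),\qquad df(A(x))=\nabla f(A(x-))\,dN(x)-f'(A(x))\,dx.$$

By (3.2), relation (3.7) holds with $R=R_1-R_2$, where

$$R_1=\int K\,(\nabla f-f')(A)\,dx+f(Q+\theta)-f(Q)-c_zf'(a),\qquad R_2=\int K\,\frac{A\,\nabla f(A)}{n-x}\,dx.$$

Suppose first that $|a|\ge10^4\Xi^3$. Then $\omega\le8\Xi|a|^{2/3}\le|a|/2$. By (3.4), every argument of $f$ or $f'$ in $R_1$ lies in $[a-\omega,a+\omega]$, where $f$ is smooth. On the support of $K$, Taylor's formula gives

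$$(\nabla f-f')(A(x))=\tfrac12f''(a)+O(|a|^{p-3}\omega).$$

Similarly, $f(Q+\theta)-f(Q)=\theta f'(a)+O(|a|^{p-2}\omega)$. Now $\int K\,dx=a+O(\omega)$ and $af''(a)=(p-1)f'(a)$. It follows that $|R_1|\le C\Xi|a|^{p-4/3}$.

If $|a|<10^4\Xi^3$, then each term of $R_1$ is at most $CY^p\le C\Xi^{3p}$ in absolute value. So in both cases

$$|R_1|\le C\,\Xi^{3p+1}(1+|a|)^{p-1}(1+|a|)^{-1/3}.$$

The point probabilities of the binomial variable $N(z)$ are at most $Cz^{-1/2}$. Hence $E(1+|a|)^{-2}\le Cz^{-1/2}$. Hölder's inequality with $1/4=1/24+1/24+1/6$ now yields $\|R_1\|_4\le Cz^{(p-1)/2-1/12}$.

For $R_2$, we distinguish whether or not $n-\tau\ge(n-z)/2$ and obtain

$$|R_2|\le CY^p\Big|\log\frac{n-z}{n-\tau}\Big|\le CY^p\,\frac{|Q|}n\Big(1+\log\frac n{n-\tau}\Big).$$

The last logarithm is distributed as $\sum_{i\le r}\xi_i/(n-i+1)$, with standard exponential $\xi_i$. Its moments are bounded because $r\le\gamma n+1$. Thus $\|R_2\|_4\le Cz^{(p+1)/2}/n$. □

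Estimating the middle term of (3.7) by its absolute value would lose a factor $(\log n)^{1/2}$. The next lemma avoids this loss by using that $f'$ is odd. Its proof uses the decomposition of McLeish (1975).

**LEMMA 3.4.** *For every finite signed measure $m$ on $[1,n/2]$,*

$$\Big\|\int f'(A(z))\,m(dz)\Big\|_4\le C[m].$$

**PROOF.** We first show that, for $1\le z\le n/2$ and $0\le y\le z/2$,

$$\|E(f'(A(z))\mid\mathscr F_y)\|_4\le Cz^{(p-1)/2}\big((1+y)/z\big)^{1/4}.\tag{3.9}$$

Given $\mathscr F_y$, the variable $A(z)$ is the sum of $A(y)(n-z)/(n-y)$ and a centered binomial variable with some variance $v\le z$. Put $\zeta=|A(y)|/z^{1/2}$. If $\zeta>1$, the conditional expectation is at most $Cz^{(p-1)/2}\zeta^p$ in absolute value.

If $\zeta\le1$, then $N(y)\le3n/4$, and so $v\ge z/16$. Consider the distance at $t$ between the conditional distribution function of $A(z)/v^{1/2}$ and the standard normal one. It is at most $C(z^{-1/2}+\zeta)$ by the Berry–Esseen theorem, and at most $C(1+|t|)^{-2p}$ by Markov's inequality. Hence it is at most

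$$C(z^{-1/4}+\zeta^{1/2})(1+|t|)^{-p}.$$

We integrate this against $df'(t)$ and use $Ef'(Z)=0$. This bounds the conditional expectation by $Cz^{(p-1)/2}(z^{-1/4}+\zeta^{1/2})$. Since $\|\zeta\|_\rho\le C((1+y)/z)^{1/2}$, (3.9) follows.

For $j\ge0$ let

$$X_j=\int_{[2^j,2^{j+1})}f'(A)\,dm,\qquad\beta_j=2^{j(p-1)/2}|m|\big([2^j,2^{j+1})\big).$$

The $j$th dyadic interval meets $O(2^{j/2})$ of the cells $[k^2,(k+1)^2)$, all with $k\asymp2^{j/2}$. The Cauchy–Schwarz inequality therefore gives $\sum\beta_j^2\le C[m]^2$.

Let $\mathscr G_i=\mathscr F_{2^i\wedge n}$ for $i\ge0$, and let $\mathscr G_{-1}$ be trivial. By (3.9) and (3.3),

$$\|E(X_j\mid\mathscr G_i)\|_4\le C2^{-(j-i)/4}\beta_j,\qquad-1\le i\le j+1.$$

Write

$$X_j=EX_j+\sum_{l=0}^{j+1}d_{j,l},\qquad d_{j,l}=E(X_j\mid\mathscr G_{j+1-l})-E(X_j\mid\mathscr G_{j-l}).$$

For fixed $l$ the $d_{j,l}$ are martingale differences, so

$$\Big\|\sum_jd_{j,l}\Big\|_4\le C\Big(\sum_j\|d_{j,l}\|_4^2\Big)^{1/2}\le C2^{-l/4}[m].$$

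Also $\sum|EX_j|\le C\sum2^{-j/4}\beta_j\le C[m]$. Summing over $l$ completes the proof. □

For the lower bound we compute the projection of $D(z)$ on one observation. Put

$$b(x,z)=E\big(f'(Q(z))K(x,z)\big)=pE\big(|Q(z)|^{p-1}|K(x,z)|\big)\ge0.$$

By (3.3) and reflection,

$$\int_0^nb(x,z)\,dx=pE|Q(z)|^p\le C\min(z,n-z)^{p/2},\qquad1\le z\le n-1.\tag{3.10}$$

**LEMMA 3.5.** *For $1\le z\le n-1$ there are numbers $\kappa_0(z)$ and $\kappa(z)$ such that*

$$E(D(z)\mid nU_1=x)=\kappa_0(z)+b(x,z)+\kappa(z)I(x\le z).\tag{3.11}$$

*If $z\le n/2$, then*

$$|\kappa(z)|\le Cz^{p/2-1},\qquad\kappa(z)\ge-Cz^{p/2-1}\big(z^{-1/12}+z/n\big).\tag{3.12}$$

*For each $j\ge1$ there is $c(j)>0$, depending only on $j$ and $p$, such that*

$$b(x,z)\ge c(j)z^{(p-1)/2}\quad\text{if }x,z\in[1,n/2]\text{ and }|x^{1/2}-z^{1/2}|\le j.\tag{3.13}$$

**PROOF.** Fix the other $n-1$ observations. Then $f(A(z))$ depends on $x$ only through $I(x\le z)$. Also, $\tau_z$ is a continuous piecewise linear function of $x$. It equals $x$ when exactly $r-1$ of the other points lie below $x$, and it is locally constant otherwise. The probability of that event is $g(x)$, where $g$ is the density of $\tau_z$. Consequently $-E(f(Q(z))\mid nU_1=x)$ is absolutely continuous, with derivative $f'(z-x)g(x)$. Since

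$$b(x,z)=I(x\le z)Ef'(Q(z))-\int_x^nf'(z-t)g(t)\,dt,$$

we obtain (3.11).

Let $z\le n/2$ and $y=z/2$. We evaluate $E(D(z)A(y))$ in two ways. By symmetry in the observations and (3.11), it equals

$$\kappa(z)\,y(1-z/n)+\int_0^yb(x,z)\,dx-\frac yn\int_0^nb(x,z)\,dx.$$

By (3.3), $P\{\tau_z<y\}\le C_\rho z^{-\rho}$ for every $\rho$. So the second term is $O(z^{p/2-1})$. The third is $O(z^{p/2+1}/n)$ by (3.10).

Now use (3.7). The conditional expectation of the stochastic integral, given $\mathscr F_y$, is the integral over $[0,y]$. This vanishes unless $\tau_z<y$. Its quadratic variation is at most $CY_z^{2p-1}$, because $N$ has $|N(z)-r|\le Y_z$ jumps on the set where $K(\cdot,z)\ne0$. Hence the stochastic integral contributes $O(z^{p/2-1})$. Further, $E(A(y)\mid A(z))=A(z)/2$. Comparing the two evaluations and using (3.8), we get

$$\kappa(z)\,y(1-z/n)=\tfrac12p\,c_zE|A(z)|^p+O\big(z^{p/2}(z^{-1/12}+z/n)\big).$$

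As $c_z\ge0$, this proves (3.12).

Finally, $b(x,z)$ is the expectation of $p|\tau_z-z|^{p-1}$ over $\{\tau_z<x\}$ if $x\le z$, and over $\{\tau_z\ge x\}$ if $x>z$. Every sequence of triples $(n,x,z)$ admissible in (3.13) has a subsequence of one of two kinds.

In the first kind, $z\to\infty$, the ratio $(x-z)/z^{1/2}$ converges, and $(\tau_z-z)/z^{1/2}$ has a nondegenerate normal limit. In the second, $x$ and $z$ converge, and $\tau_z$ has a gamma or scaled beta limit whose density is positive on both sides of $\lim x$. In either case $\liminf z^{-(p-1)/2}b(x,z)>0$ by Fatou's lemma. This proves (3.13). □

## 4. Proofs.

**PROOF OF THEOREM 2.1.** For (2.2) it suffices, by (3.1) and reflection, to show that

$$\Big\|\int D\,dm\Big\|_4\le C[m]\tag{4.1}$$

for finite signed measures $m$ on $[1,n/2]$. Integrate (3.7) with respect to $m$. The paths of $M$ have finite variation, so Fubini's theorem turns the first term into $\int H\,dM$, where

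$$H(x)=\nabla f(A(x-))\int K(x,z)\,m(dz).\tag{4.2}$$

As in the proof of Lemma 3.5, $\int(\nabla f(A(x-)))^2K^2(x,z)\,dN(x)\le CY_z^{2p-1}$. The supports of $K(\cdot,z)$ and $K(\cdot,z')$ are disjoint unless $|Q(z)|+|Q(z')|\ge|z-z'|$. Therefore

$$\int H^2\,dN\le C\iint(Y_zY_{z'})^{p-1/2}\,I\big(|Q(z)|+|Q(z')|\ge|z-z'|\big)\,|m|(dz)\,|m|(dz').$$

By (3.3) and Markov's inequality, the event in the indicator has probability at most $C(1+|z^{1/2}-z'^{1/2}|)^{-8}$. The inequalities of Minkowski and Hölder now give

$$\Big\|\int H\,dM\Big\|_4^2\le C\Big\|\int H^2\,dN\Big\|_2\le C\sum_{k,l}\frac{(kl)^{p-1/2}m_km_l}{(1+|k-l|)^2}\le C[m]^2.$$

The second term of (3.7) is covered by Lemma 3.4, applied to $c_z\,m(dz)$. For the third, (3.8) gives

$$\Big\|\int R\,dm\Big\|_4\le C\sum_{k\le\sqrt n}k^{p-1}\Big(k^{-1/6}+\frac{k^2}n\Big)m_k\le C[m]\Big(\sum_{k\le\sqrt n}\frac1k\Big(k^{-1/6}+\frac{k^2}n\Big)^2\Big)^{1/2}\le C[m].$$

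This proves (4.1).

For (2.3), let $m\ge0$ be the measure in (3.1), and put

$$T=\int D\,dm,\qquad\Lambda=(\operatorname{Var}T)^{1/2}+n^{-1/2}\int\min(z,n-z)^{p/2}\,m(dz).$$

Let $m_k$ refer to the restriction of $m$ to $[1,n/2]$, and let $t_j^2=\sum_{k\ge j}k^{2p-1}m_k^2$. By reflection, it suffices to prove $t_1\le C\Lambda$.

By (3.11), on $(0,n/2]$ the function $E(T\mid nU_1=x)$ differs by a constant from $g_1(x)+g_2(x)$, where

$$g_1(x)=\int b(x,z)\,m(dz)\ge0,\qquad g_2(x)=\int_{[x,n/2]}\kappa\,dm.$$

The projection inequality of Hájek (1968) states that $\operatorname{Var}T\ge n\operatorname{Var}E(T\mid U_1)$. So for some constant $a$,

$$\int_0^{n/2}(g_1+g_2-a)^2\,dx\le\Lambda^2.$$

By (3.10) and (3.12), the averages of $g_1$ and $|g_2|$ over $[n/4,n/2]$ are at most $Cn^{-1/2}\Lambda$. Hence $|a|\le Cn^{-1/2}\Lambda$, and

$$\int_0^{n/2}(g_1+g_2)^2\,dx\le C\Lambda^2.$$

For $j^2\le x\le n/2$, the one-sided bound in (3.12) and the Cauchy–Schwarz inequality give

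$$-g_2(x)\le Cn^{-1/2}\Lambda+C\sum_{k\ge\lfloor\sqrt x\rfloor}k^{p-2-1/6}m_k\le Cn^{-1/2}\Lambda+Cx^{-1/2-1/12}t_j.$$

Since $0\le g_1\le|g_1+g_2|-g_2$, we conclude that

$$\Big(\int_{j^2}^{n/2}g_1^2\,dx\Big)^{1/2}\le C\Lambda+Cj^{-1/6}t_j.\tag{4.3}$$

On each cell $[k^2,(k+1)^2)$ contained in $[1,n/2]$, (3.13) gives $g_1\ge c(2)k^{p-1}(m_k+m_{k+1})$. So if $(j+1)^2\le n/2$, the left side of (4.3) is at least $ct_j$, with $c$ independent of $j$.

Fix $j=j(p)$ so large that $Cj^{-1/6}\le c/2$. Then $t_j\le C\Lambda$, and the left side of (4.3) is also at most $C\Lambda$. On $[j^2,(j+1)^2)$, (3.13) gives $g_1\ge c(j)m([1,j^2))$. Thus $m([1,j^2))\le C\Lambda$, and $t_1\le C\Lambda$ follows.

If $n<2(j+1)^2$, then $t_1\le C\Lambda$ is immediate from the second term of $\Lambda$. □

For a real function $w$, write $\Delta_n(w)$ for (1.1) with $\mu(ds)=w(s)\,ds$. The set $J_{k,n}$ has length at most $6k/n$, and $s(1-s)\asymp k^2/n$ on it. Hence (2.2), applied to $w^+$ and $w^-$, and the Cauchy–Schwarz inequality yield

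$$n^{1/2}\|\Delta_n(w)\|_4\le C\Big(\int_{I_n}w^2(s)(s(1-s))^p\,ds\Big)^{1/2}.\tag{4.4}$$

**PROOF OF COROLLARY 2.1.** Let $\phi$ be continuous with compact support in $(0,1)$. For large $n$,

$$\Big|\int\phi\,d\mu\Big|\le n^{1/2}\sigma_n\Big(\sum_k\frac kn\Big(\frac{k^2}n\Big)^{-p}\sup_{J_{k,n}}\phi^2\Big)^{1/2}.$$

By comparison with Riemann sums, the upper limit of the sum is at most $C\int\phi^2(s)(s(1-s))^{-p}\,ds$. If $\liminf n^{1/2}\sigma_n<\infty$, the Riesz representation theorem therefore gives (2.4). So $n^{1/2}\sigma_n\to\infty$ when (2.4) fails.

Consider the last term of (2.3). The set $\{\min(s,1-s)<\delta\}$ contributes at most

$$Cn^{-(p+1)/2}\sum_{k\le\sqrt{\delta n}}k^p\mu(J_{k,n})\le C\delta^{1/2}\sigma_n.$$

The rest contributes $O(n^{-1/2})=o(\sigma_n)$. Taking $\delta$ small, we get $\operatorname{Var}\Delta_n\ge c\sigma_n^2$ for large $n$.

Let $\Delta_n'$ be an independent copy of $\Delta_n$. By (2.2) and the Paley–Zygmund inequality, $P\{|\Delta_n-\Delta_n'|\ge2c\sigma_n\}\ge2c$ with a smaller $c=c(p)$. This implies the assertion. □

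**PROOF OF THEOREM 2.2.** Clearly (ii) implies (iii), and (iii) implies (i) by Corollary 2.1. Assume (i).

Let $\mathscr H$ be the space $L_2((s(1-s))^p\,ds)$, and put

$$\Gamma_n(t)=n^{1/2}\int_0^t(|e_n|^p-|u_n|^p)\,ds.$$

Lemma 3.2 says that

$$E|\Gamma_n(t)-G(e_n(t))|\le Ct^{(p+1)/2}(nt)^{-1/6},\qquad t\in I_n.\tag{4.5}$$

Together with Donsker's theorem, this proves (2.5) for real step functions $w$ with compact support in $(0,1)$. These functions are dense in $\mathscr H$.

By (4.4) and Fatou's lemma, $w\mapsto\int w\,dG(B)$ extends to a bounded linear map $\mathscr J:\mathscr H\to L_4(P)$. For $w$ supported in $[\varepsilon,1-\varepsilon]$, the semimartingale integral is continuous in probability under $L_2$ convergence of $w$, so it agrees with $\mathscr J(w)$. Thus $\mathscr J(w)$ is the improper integral of the theorem. Since (4.4) is uniform in $n$, approximation by step functions proves (2.5) for all $w\in\mathscr H$.

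If $w$ is constant, then $\mathscr J(w)=0$. Conversely, suppose that $\mathscr J(w)$ is degenerate, and put $\psi(s)=(s(1-s))^{p/2}$. Gaussian integration by parts gives

$$E\big(G(B(s))B(t)\big)=pE|Z|^p\,\psi(s)(s\wedge t-st).$$

The derivative of the right side in $s$ is bounded by $C\psi(s)$. We may therefore pass from step functions to $w$, and the equation $E(\mathscr J(w)B(t))=0$ becomes

$$(1-t)\int_0^tw\,(s\psi)'\,ds+t\int_t^1w\,((1-s)\psi)'\,ds=0,\qquad0<t<1.$$

So the locally absolutely continuous function $y(t)=t^{-1}\int_0^tw\,(s\psi)'\,ds$ satisfies, almost everywhere,

$$(ty)'=w\,(t\psi)',\qquad((1-t)y)'=w\,((1-t)\psi)'.$$

Adding these gives $y'=w\psi'$, and then the first gives $y=w\psi$. Hence $(y/\psi)'=0$, and $w=y/\psi$ is constant almost everywhere. □

**PROOF OF THEOREM 2.3.** Here constants may depend on $\mu$. Put $h=n^{-1/2}$ and $\mu_i=\mu((ih,(i+1)h])$, and extend $F$ to $\mathbb R$ as a distribution function. The support is compact, so by (2.1) and Corollary 2.1,

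$$\sigma_n^2\asymp h\sum_i\mu_i^2,\qquad h/\sigma_n\to0.\tag{4.6}$$

For bounded measurable $y$ define

$$\Psi_n(y)=p^2\sigma_n^{-2}\int_0^1|y(s)|^{2p-2}\big(F(s+hy(s))-F(s)\big)^2\,ds,$$

so that $\hat\sigma_n^2/\sigma_n^2=\Psi_n(e_n)$. It suffices to show that every subsequence has a further subsequence along which the assertions hold.

*Step 1. The normalization.* Let $y$ be continuous and $\sup|\tilde y-y|\le\varepsilon\le1$. Let $\mu_i^*$ be the sum of the $\mu_j$ with $|j-i|\le\sup|y|+4$. On the cell $(ih,(i+1)h]$ we have $|F(s+h\tilde y(s))-F(s)|\le\mu_i^*$.

For large $n$, both $y$ and $\tilde y$ stay within $2\varepsilon$ of $y(ih)$ on this cell, for every $i$. Then

$$|F(s+h\tilde y(s))-F(s+hy(s))|\le\mu\big([s+hy(ih)-2\varepsilon h,\ s+hy(ih)+2\varepsilon h]\big).$$

The right side is at most $\mu_i^*$, and its integral over the cell is at most $4\varepsilon h\mu_i^*$. By (4.6), $h\sum(\mu_i^*)^2=O(\sigma_n^2)$. Also, $|a|^{p-1}$ is uniformly continuous on bounded sets. It follows that the $\Psi_n$ are uniformly bounded on bounded sets, and that

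$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{\sup|\tilde y-y|\le\varepsilon}|\Psi_n(\tilde y)-\Psi_n(y)|=0.$$

Choose a subsequence along which $\Psi_n$ converges on a countable dense subset of $C[0,1]$. Then there is a continuous functional $\Psi$ such that $\Psi_n(y_n)\to\Psi(y)$ whenever $y_n\to y\in C[0,1]$ uniformly. Hence

$$(e_n,\Psi_n(e_n))\to_{\mathscr D}(B,\Psi(B)).\tag{4.7}$$

We claim that $\Psi(B)>0$ almost surely. Let $\pi_n$ be the probability measure with mass proportional to $\mu_i^2$ at $ih$. We may assume that $\pi_n$ converges weakly to some $\pi$. Fix $t_0\in(0,1)$ in the support of $\pi$.

If $y$ is continuous and $y(t_0)\ne0$, then $|y|\ge\varepsilon$ near $t_0$ for some $\varepsilon\in(0,1]$. The $i$th cell contains an interval of length at most $\varepsilon h/2$ and mass at least $\varepsilon\mu_i/3$. For cells near $t_0$, this interval lies between $s$ and $s+hy(s)$ for a set of $s$ of measure at least $\varepsilon h/2$, all within distance $h$ of the cell. Thus $\Psi_n(y)\ge c\,\pi_n(O)$ for large $n$, where $c>0$ and the open interval $O\ni t_0$ depend on $y$. So $\Psi(y)>0$. Since $B(t_0)\ne0$ almost surely, the claim follows.

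*Step 2. Reduction to a martingale.* Let $H_n=H/(n^{p/2}\sigma_n)$, with $H$ as in (4.2) and $m$ as in (3.1). The last two terms of (3.7) have $L_4$ norm $O(n^{(p-1)/2})$, uniformly on the support of $m$. So by (4.6),

$$\Delta_n/\sigma_n=\int H_n\,dM+o_P(1).$$

Since $r=\lceil z\rceil$, we have $x\le\tau_z$ if and only if $N(x-)<z$. Therefore

$$\int K(x,z)\,m(dz)=m([x,n])-m((N(x-),n]).$$

For almost every $x=ns$ this equals $F(E_n(s))-F(s)$. Using $\sup|A|=O_P(n^{1/2})$, $\int|K(x,z)|\,dx=|Q(z)|$ and (4.6), we obtain

$$\sup|H_n|=O_P\big(h\max_i\mu_i/\sigma_n\big)=O_P(n^{-1/4}),\qquad h\int|H_n|\,dx=O_P(h/\sigma_n)=o_P(1).\tag{4.8}$$

We also have

$$\int H_n^2\lambda\,dx=\Psi_n(e_n)+o_P(1).\tag{4.9}$$

Indeed, for some $\gamma<1$, the function $H_n$ vanishes on $(\gamma n,n]$ with probability tending to one, and $\lambda\to1$ uniformly on $[0,\gamma n]$ in probability. If $p>1$, then $h^{p-1}|\nabla f(A(ns))|-p|e_n(s)|^{p-1}\to0$ uniformly in probability. If $p=1$, then $|\nabla f(A)|=1$ unless $-1<A<0$. The latter set contributes to $\int H_n^2\,dx$ and to $\Psi_n(e_n)$ at most

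$$\sigma_n^{-2}\int\mu([s-1/n,s])^2\,ds=O(h).$$

*Step 3. The conditional law.* We use the exponential martingale argument familiar from martingale limit theory; compare Hall and Heyde (1980). For an integer $l\ge1$, obtain $H_{n,l}$ from $H_n$ in two steps. First set it to zero where $|H_n|>n^{-1/8}$. Then set it to zero after the integral of its square against $\lambda\,dx$ reaches $l$. By (4.8) and (4.9),

$$\int H_{n,l}^2\lambda\,dx=\Psi_n(e_n)\wedge l+o_P(1).$$

Along a further subsequence, jointly with (4.7), $\Delta_n/\sigma_n\to_{\mathscr D}X$ and $\int H_{n,l}\,dM\to_{\mathscr D}X_l$ for every $l$. Moreover $X=X_l$ on $\{\Psi(B)<l\}$.

Let $\xi\in\mathbb R$, let $\phi$ be a step function on $[0,1]$ that vanishes near 1, and put $g(x)=\xi H_{n,l}(x)+h\phi(x/n)$. Then $\sup|g|\le Cn^{-1/8}$ and $\int g^2\lambda\,dx\le C$, with a nonrandom $C$. The variable

$$\exp\Big(i\int g\,dM-\int(e^{ig}-1-ig)\lambda\,dx\Big)$$

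is the terminal value of a bounded exponential martingale, and so has mean one. Its exponent is $i\int g\,dM+\frac12\int g^2\lambda\,dx+O(n^{-1/8})$. The cross term in $\int g^2\lambda\,dx$ is $o_P(1)$ by (4.8).

By (3.2), $hM(nt)$ converges, jointly with $e_n$, to

$$W(t)=B(t)+\int_0^t\frac{B(s)}{1-s}\,ds,\qquad t<1.$$

This is a Wiener process that generates the same $\sigma$-field as $B$. Passing to the limit gives

$$E\Big[\exp\big(i\xi X_l+\tfrac12\xi^2(\Psi(B)\wedge l)\big)\,e^{i\int\phi\,dW}\Big]=e^{-\frac12\int\phi^2}=Ee^{i\int\phi\,dW}.$$

As $\phi$ is arbitrary, $E(e^{i\xi X_l}\mid B)=\exp(-\frac12\xi^2(\Psi(B)\wedge l))$. Letting $l\to\infty$, we see that, given $B$, the variable $X$ is centered normal with variance $\Psi(B)$. Since $\Psi(B)>0$ almost surely, (4.7) gives both assertions. □

**PROOF OF THEOREM 2.4.** (a) Choose a positive $C^1$ function $\alpha$ on $[\log2,\infty)$ such that $\alpha(x)\sim1/L(e^{-x})$ and $\alpha'(x)/\alpha(x)\to0$ as $x\to\infty$. Then $\alpha^2(x)=o(\int_{\log2}^x\alpha^2)$. Since $d_n\to\infty$, it follows that

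$$\int_{\log2}^{\log n}\alpha^2\,dx\sim d_n^2,\qquad\int_{\log2}^{\log n}(\alpha')^2\,dx=o(d_n^2),\qquad\alpha_n^*:=\max_{x\le\log n}\alpha(x)=o(d_n).\tag{4.10}$$

For $s\le1/2$ put

$$w_0(s)=\nu\int_s^{1/2}t^{-\nu-1}\alpha(\log(1/t))\,dt,$$

and let $w_0=0$ elsewhere. By Karamata's theorem, $w_0(s)\sim s^{-\nu}/L(s)$ as $s\downarrow0$. Hence (4.4) gives $n^{1/2}(\Delta_n-\Delta_n(w_0))=o_P(d_n)$. By Fubini's theorem,

$$n^{1/2}\Delta_n(w_0)=\nu\int_{1/n}^{1/2}\big(\Gamma_n(t)-\Gamma_n(1/n)\big)t^{-\nu-1}\alpha(\log(1/t))\,dt.$$

We replace the bracket by $G(e_n(t))$, using (4.5) and its consequence $\Gamma_n(1/n)=O_P(n^{-\nu})$. We then replace $G(e_n)$ by $G(B_n)$, using Theorem 3.1 and

$$|G(a)-G(b)|\le C|a-b|\big(|b|^p+|a-b|^p\big).$$

The total error is

$$O_P\Big(\int_{1/n}^{1/2}(nt)^{-1/6}\alpha(\log(1/t))\frac{dt}t\Big)=O_P(\alpha_n^*).$$

Represent $B_n(t)$ in distribution as $W(t)-tW(1)$, with a Wiener process $W$. Dropping $tW(1)$ costs another $O_P(\alpha_n^*)$. It remains to find the limit of

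$$\frac p{2d_n}\int_{\log2}^{\log n}\alpha(x)V(x)|V(x)|^p\,dx,\qquad V(x)=e^{x/2}W(e^{-x}).\tag{4.11}$$

The process $V$ is a stationary Ornstein–Uhlenbeck process, with $dV=-\frac12V\,dx+d\widetilde W$ for a Wiener process $\widetilde W$. We use the standard Poisson equation method. Let $\chi$ be the odd function with

$$\chi'(a)=2e^{a^2/2}\int_{|a|}^\infty t^{p+1}e^{-t^2/2}\,dt.$$

Both $\chi$ and $\chi'$ have polynomial growth, and $\frac12\chi''(a)-\frac12a\chi'(a)=-a|a|^p$. By Itô's formula, the integral in (4.11) equals

$$\int\alpha\,\chi'(V)\,d\widetilde W+\int\alpha'\chi(V)\,dx+O_P(\alpha_n^*).$$

Square integrable functions of $V(x)$ and $V(x')$ have correlation at most $e^{-|x-x'|/2}$ in absolute value, as their Hermite expansions show. Since $E\chi(Z)=0$, the second integral is $o_P(d_n)$ by (4.10).

The quadratic variation of the first integral has mean asymptotic to $d_n^2E\chi'(Z)^2$, and variance $O(\int\alpha^4)=o(d_n^4)$. By the martingale central limit theorem, (4.11) is asymptotically centered normal with variance $(p^2/4)E\chi'(Z)^2=v_p^2$.

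(b) The left side of (2.8) equals

$$\int_1^{n/2}D(z)z^{-\nu}\frac{L(1/n)}{L(z/n)}\,dz.$$

Choose $0<\varepsilon<\nu-(p+1)/2$. By Potter's bounds and the local lower bound on $L$, we have $L(1/n)/L(z/n)\le Cz^\varepsilon$ for $1\le z\le n/2$ and large $n$. By (4.4), the part of the integral over $z>T$ has $L_4$ norm at most

$$C\Big(\int_T^\infty z^{p-2\nu+2\varepsilon}\,dz\Big)^{1/2}.\tag{4.12}$$

This tends to zero as $T\to\infty$, uniformly in large $n$. The same bound holds for the part over any $[T,T']$.

Now use the representation $U_{k,n}=S_k/S_{n+1}$. Almost surely, $D(z)$ converges to $|\Pi(z)-z|^p-|S_{\lceil z\rceil}-z|^p$ for almost every $z$, and boundedly on bounded intervals. The ratio $L(1/n)/L(z/n)$ tends to one uniformly on $[1,T]$. Hence the integral over $[1,T]$ converges to the integral in (2.8).

By Fatou's lemma and (4.12), the integrals in (2.8) form a Cauchy family in $L_4$ as $T\to\infty$. Letting first $n$ and then $T$ tend to infinity proves (2.8). □
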